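# Privacy Preserving OLAP with Threshold and Decision Tree Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many rows are needed to reconstruct an aggregate from a table whose columns have been randomized independently by retention replacement. Consider the fraction of rows that fail at most $t$ of $k$ range predicates, wanted to accuracy $\epsilon$. We show that at fixed confidence the logarithm of the required number of rows is $(\kappa+o(1))V^{1/3}\Lambda^{2/3}$. Here $V$ is a sum of explicit column variances, $\Lambda=\Theta(t+\ln(1/\epsilon))$ is an explicit function, and $3.72<\kappa<3.85$ is a universal constant. The formula holds when $\epsilon\to0$, $V/\Lambda\to\infty$, and the retention probabilities stay away from zero. Columns may differ in both retention probability and selectivity. The upper bound extends to decision trees over the predicates. For fixed accuracy, with retention probabilities and selectivities bounded away from 0 and 1, we also determine the order of the exponent for every symmetric Boolean query.

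## 1. INTRODUCTION

An OLAP server can compute aggregates without seeing the true rows of its clients. In the setting of Agrawal, Srikant and Thomas [1], each of $n$ clients holds one row. The client keeps each element with probability $p$, overwrites it with a random value otherwise, and sends the result to the server.

Theorem 1 of [1] shows that $4\log(2/\delta)(p\epsilon)^{-2}$ rows suffice to estimate the fraction of rows in a range of one column, within $\epsilon$ and with confidence $1-\delta$. Conjunctions of $k$ range predicates are handled there by inverting a transition matrix. The variance of that estimate can grow exponentially with $k$, and no lower bound is given.

We extend this reconstruction theorem to many columns and to a wider class of queries, with the optimal exponent. Our main example is the threshold query

```
select count(*) from table
where at most t of (P_1, P_2, ..., P_k) are false
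```

which for $t=0$ is the subcube count of [1]. Put $L=\ln(1/\epsilon)$ and

$$\Lambda=\Lambda(t,L)=\inf_{0<\rho<1}\ \frac{1+\rho}{1-\rho}\Big(L+t\ln\frac1\rho\Big).$$

Let $V$ be the total noise of the queried columns, defined in Section 3. We prove that

$$\ln(1/\delta)\,\exp\big((\kappa+o(1))\,V^{1/3}\Lambda^{2/3}\big)$$

rows are necessary and sufficient. This assumes that $\delta\le1/8$, $\epsilon\to0$, $V/\Lambda\to\infty$, and that the retention probabilities are bounded away from zero. The lower bound covers every algorithm that reads the perturbed table. The upper bound covers every decision tree whose accepting paths depart at most $t$ times from a predicted outcome.

Only the server's algorithm changes, so the guarantees against privacy breaches in [1] continue to apply. Our results are asymptotic, and we do not claim a practical gain for queries on a few columns.

Section 2 reviews earlier work, and Section 3 describes the perturbation. Section 4 gives the reconstruction algorithm and Section 5 the matching lower bound. Section 6 treats arbitrary Boolean queries and symmetric queries. Section 7 summarizes. All proofs are in the Appendix.

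## 2. RELATED WORK

The closest work is on *noisy population recovery*, where one estimates the probability of a binary string from samples whose bits were flipped independently. In our terms this is the case $t=0$, with equal retention probabilities and all selectivities $1/2$. Polyanskiy, Suresh and Wu [13] and De, O'Donnell and Servedio [5] showed that $\exp(\Theta(k^{1/3}L^{2/3}))$ samples are needed, for a fixed noise rate and $k$ large compared with $L$. O'Donnell and Sharma [11] extended the upper bound to an asymmetric channel that is the same on all coordinates. Our subject is how the cost depends on the threshold $t$, on unequal columns, and on the form of the query.

For thresholds these results leave a polynomial gap in the exponent, even on identical columns. Splitting the query into disjoint conjunctions gives the exponent $O(k^{1/3}(L+t\ln(ek/t))^{2/3})$. Restricting it to one conjunction gives $\Omega(k^{1/3}L^{2/3})$, which does not grow with $t$. For $t=\sqrt k$ and fixed accuracy, the two bounds are $O((k\ln k)^{2/3})$ and $\Omega(k^{1/3})$. We show that the exponent is $\Theta(k^{2/3})$.

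We borrow several ideas. Finding a linear estimator by duality, and bounding the dual by complex analysis, is the method of [10, 13]; see also [5]. Measuring a decision tree by its wrong predictions comes from quantum query complexity [8]. Approximants whose error decays with the Hamming weight, so that many errors can be summed, are used in [14]. The parameter by which we classify symmetric queries is the one Paturi [12] used for approximate degree. Our lower bound uses a Cauchy formula with an exponential weight, a device from [3].

Other perturbations have been designed for conjunctions [9], and for range and linear queries under local differential privacy [4, 6, 16]. They give different privacy guarantees, and our lower bounds do not apply to them.

## 3. DATA PERTURBATION

DEFINITION 1. **Retention Replacement** [1]**:** *Column $r$ has a public retention probability $p_r\in(0,1]$ and a public replacing distribution. Independently of all other elements, each element of the column is kept with probability $p_r$, and is otherwise redrawn from the replacing distribution.*

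A query uses one predicate $P_r$ on each of $k$ columns, which may be numeric or categorical. The *selectivity* $b_r\in(0,1)$ is the probability of $P_r$ under the replacing distribution. For uniform perturbation it is the relative width of the range.

The *state* of a row is the vector $x\in\{0,1\}^k$ with $x_r=1$ when $P_r$ fails. We write $|x|=\sum_rx_r$, and $y$ for the state of the perturbed row. Given $x$, the bits $y_r$ are independent, and

$$\Pr[y_r=1]=u_r+p_rx_r,\qquad u_r=(1-p_r)(1-b_r).$$

Thus $X_r=(y_r-u_r)/p_r$ is an unbiased estimate of $x_r$.

DEFINITION 2. **Noise:** *The noise of $P_r$ is $\sigma_r^2=u_r(1-u_r)/p_r^2$, the variance of $X_r$ when $P_r$ holds. The total noise is $V=\sum_r\sigma_r^2$.*

The noise of $\neg P_r$ is defined in the same way, with $1-b_r$ in place of $b_r$. Wide ranges contribute little noise, so $V$ can be much smaller than $k$.

## 4. RECONSTRUCTION

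A *query* is a function $q:\{0,1\}^k\to[0,1]$. Its answer $f$ is the average of $q(x)$ over the original rows. We use the notion of reconstructibility from [1].

DEFINITION 3. **Required Number of Rows:** *$n^*=n^*(q,\epsilon,\delta)$ is the least $n$ for which some function $f'$ of the perturbed table satisfies $|f'-f|<\epsilon$ with probability greater than $1-\delta$, for every original table with more than $n$ rows.*

### 4.1 Threshold and Decision Tree Aggregates

DEFINITION 4. **Level $t$ Query:** *A query has level $t$ if $q(x)=\varphi(|x|)$, where $\varphi$ takes values in $\{0,1\}$, $\varphi(t)=1$, and $\varphi(j)=0$ for $j>t$.*

Examples are "at most $t$ predicates fail" and "exactly $t$ predicates fail".

DEFINITION 5. **Marked Decision Tree:** *Each internal node tests one $P_r$, no predicate is repeated on a path, and the leaves carry values in $[0,1]$. At each node one outcome is marked as expected and the other as a surprise. The tree has at most $t$ surprises if every path to a nonzero leaf has at most $t$ surprise edges. The noise of a node is that of its expected outcome, $P_r$ or $\neg P_r$. The noise of the tree is the largest sum of node noises along a path.*

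A level $t$ query has a tree with $t$ surprises and noise $\sum_r\sigma_r^2$: test all the predicates in order, expecting each to hold.

### 4.2 Reconstructing Multiple Column Aggregates

For a conjunction, matrix inversion returns the average of $\prod_r(1-X_r)$. On a row inside the subcube this product has second moment $\prod_r(1+\sigma_r^2)$, which is exponential in $V$. We use statistics that are biased but far less noisy, and then extrapolate.

At a node that tests $P_r$, let $X$ be the unbiased estimate of the indicator of the surprise outcome, so $X$ is $X_r$ or $1-X_r$. For a complex number $w$, let $\psi_w$ at a leaf be its value. At an internal node let

$$\psi_w=X\,\psi_w^{\rm sur}+\big(1-(1-w)X\big)\,\psi_w^{\rm exp},$$

where the superscripts refer to the two children. From now on $\psi_w$ denotes the value at the root. The choice $w=0$ is matrix inversion. We take $w$ close to 1.

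LEMMA 1. *Let all $p_r\ge p_0$, and let the tree have at most $t$ surprises and noise at most $V$. For a row in state $x$,*

$$\mathbb E\psi_w=\sum_{v=0}^kN_vw^v,\qquad N_0=q(x),\qquad 0\le N_v\le\binom{t+v+1}{t}.$$

*If $\lambda>0$ and $(|w|+\lambda)^2+(|1-w|+\lambda)^2/p_0\le1$, then*

$$\mathbb E|\psi_w|^2\le\lambda^{-2t}\exp\big(V(|1-w|+\lambda)^2\big).$$

The algorithm has three steps.

1. Without looking at the data, choose at most $2k+3$ points $w_l$ near 1 and weights $a_l$, so that $\sum_la_lw_l^v$ is close to 1 for $v=0$ and close to 0 for $v\ge1$. The exact requirements are (5) in the Appendix.
2. Compute $\Psi=\operatorname{Re}\sum_la_l\psi_{w_l}$ for each perturbed row.
3. Clip these numbers to a fixed interval and return their average.

### 4.3 Error in Reconstruction

The cost of the extrapolation is governed by an extremal problem on the half-plane $\mathbb H=\{z:\operatorname{Re}z>0\}$.

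LEMMA 2. *There is a largest subharmonic function $U^*$ on $\mathbb H$ with $U^*(z)\le\min(0,|z|^2-1)$. As $z\to\infty$ in $\mathbb H$,*

$$U^*(z)=-(c+o(1))\operatorname{Re}(1/z),\qquad\text{where}\quad \frac5{3\pi}\le c\le\frac59 .$$

We define $\kappa=(4/c)^{2/3}$. The lemma gives $3.72<\kappa<3.85$.

THEOREM 1. *For all $p_0,\gamma>0$ there is a constant $A$ with the following property. Let all $p_r\ge p_0$, $0<\epsilon<1$ and $0<\delta\le1/8$. Let $q$ be computed by a marked decision tree with at most $t$ surprises and noise at most $V$. If $\Lambda\ge A$ and $V\ge A\Lambda$, then*

$$n^*\le\ln(1/\delta)\exp\big((\kappa+\gamma)V^{1/3}\Lambda^{2/3}\big).$$

Neither $k$ nor the number of leaves appears in the bound. We may always increase $V$ and decrease $\epsilon$ to meet the two conditions. Hence the exponent is $O(\Lambda+V^{1/3}\Lambda^{2/3})$ for all $V$, $t$ and $\epsilon\le1/2$, with a constant that depends only on $p_0$.

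## 5. LIMITS ON RECONSTRUCTION

The exponent of Theorem 1 is optimal for every level $t$ query.

THEOREM 2. *For all $p_0,\gamma>0$ there is a constant $A$ with the following property. Let all $p_r\ge p_0$ and $0<\delta\le1/8$. Let $q$ be any level $t$ query, and let $V=\sum_r\sigma_r^2$. If $L\ge A$ and $V\ge A\Lambda$, then*

$$n^*\ge\ln(1/\delta)\exp\big((\kappa-\gamma)V^{1/3}\Lambda^{2/3}\big).$$

In this range, and to first order in the exponent, the $2k$ parameters $p_r,b_r$ matter only through $V$. The query matters only through the last level it accepts. Moreover, thresholds are as hard as any tree with the same noise and number of surprises.

When $t=o(L)$ we have $\Lambda\sim L$, and tolerating $t$ failures does not change the leading term. When $L=o(t)$ we have $\Lambda\sim2t$, and the exponent is $(\kappa+o(1))(4Vt^2)^{1/3}$, however slowly $\epsilon$ tends to zero.

The proof builds two distributions of rows that have different answers but nearly the same perturbed distribution. Failures are spread over the columns in proportion to their noise. The two distributions differ only in the law of the number of failures.

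## 6. EXTENSIONS

In this section $\epsilon=1/25$ and $\delta=1/8$. All $p_r$ and $b_r$ lie in $[p_0,1-p_0]$, and implied constants depend only on $p_0>0$.

### 6.1 Arbitrary Boolean Queries

The *degree* of $q:\{0,1\}^k\to\{0,1\}$ is that of its multilinear polynomial. Its *sensitivity* is the largest number, over states $x$, of single bit flips that change $q(x)$.

THEOREM 3. *Under the assumptions of this section, a Boolean query of sufficiently large sensitivity $s$ has $\ln n^*=\Omega(s^{1/3})$. A Boolean query of sufficiently large degree $d$ has $\ln n^*=\Omega(d^{1/6})$ and $\ln n^*=O(d)$.*

### 6.2 Symmetric Queries

Let $q(x)=\varphi(|x|)$ be Boolean and not constant. Let $t(q)$ be the largest value of $\min(j,k-1-j)$ over all $j$ with $\varphi(j)\ne\varphi(j+1)$.

THEOREM 4. *Under the assumptions of this section, for all sufficiently large $k$ and every such $q$,*

$$\ln n^*=\Theta\big(k^{1/3}(t(q)+1)^{2/3}\big).$$

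The exponent therefore ranges from $k^{1/3}$ for a conjunction to $k$ for a majority.

## 7. SUMMARY AND FUTURE WORK

We have obtained the following results.

- We give a reconstruction algorithm for decision tree aggregates whose row requirement is independent of the size of the tree.
- We show that its exponent is optimal for every level $t$ query, including the leading constant, when $\epsilon\to0$, $V/\Lambda\to\infty$, and the retention probabilities stay away from zero.
- Under the assumptions of Section 6, we determine the order of the exponent for all symmetric Boolean queries. We also relate it polynomially to the degree for all Boolean queries.

We do not know a closed form for $\kappa$, or the leading constant when $t$ is proportional to $V$. We also do not know whether $d^{1/6}$ in Theorem 3 can be raised to $d^{1/3}$, the value for conjunctions.

## 9. APPENDIX

**Conventions.** Fix $p_0$ and a number $\eta\in(0,1/10]$. If one of the theorems failed, there would be a sequence of counterexamples. We therefore argue along sequences of instances and pass freely to subsequences.

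In each proof we choose a parameter $\beta$, bounded away from zero and with $V/\beta\to\infty$. We put $T=\kappa V^{1/3}\beta^{2/3}$ and $\theta=\sqrt{T/V}$. Then

$$\theta\to0,\qquad T\to\infty,\qquad \beta=cT\theta/4=o(T),\qquad 1/\theta=O(T).\tag{1}$$

The function $\Lambda$ is concave and homogeneous of degree one. It satisfies $L+2t\le\Lambda\le3(L+t)$, with equality on the left when $t=0$ or $L=0$. As an infimum of linear functions it is upper semicontinuous. Together these facts show that it is continuous on the closed quadrant.

Let $K=\{z:\operatorname{Re}z\ge0,\ |z|\le1\}$. For a function $F$ on the unit circle, $F_j$ denotes its $j$th Fourier coefficient, $\|F\|_1=\sum|F_j|$, and $\|F\|_2^2=\sum|F_j|^2$. By Cauchy–Schwarz, for every integer $N\ge1$,

$$\|F\|_1\le\sqrt{2N+1}\,\|F\|_2+\sqrt{2/N}\,\|F'\|_2.\tag{2}$$

### 9.1 Reconstruction

**Lemma 1.** *Mean and second moment of $\psi_w$.*

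PROOF: The columns on a path are distinct, so expectations multiply along it. A leaf contributes to $\mathbb E\psi_w$ only if the row agrees with all surprise edges on its path. It then contributes its value times $w^v$, where $v$ counts the expected edges with which the row disagrees. Only the row's own leaf has $v=0$.

A contributing path has a choice only at nodes where the row's outcome is the surprise. The path to a nonzero leaf is thus determined by a word with $j\le t$ surprise choices and $v$ expected choices. Hence $N_v\le\sum_{j\le t}\binom{j+v}j=\binom{t+v+1}t$.

We prove the second bound by induction. It holds at a leaf, since $\lambda\le1$. Let the root have noise $\sigma^2$, and put

$$\zeta=1-w,\qquad h=|\zeta|+\lambda,\qquad D=\lambda^{-t}e^{(V-\sigma^2)h^2/2}.$$

The root mean squares of $\psi^{\rm exp}$ and $\psi^{\rm sur}$ are at most $D$ and $\lambda D$. (If $t=0$, then $\psi^{\rm sur}=0$.) Let $Y=\psi^{\rm sur}-\zeta\psi^{\rm exp}$. Since $X$ is independent of the pair of children,

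$$\mathbb E|\psi_w|^2=\mathbb E|\psi^{\rm exp}+(\mathbb EX)Y|^2+\operatorname{Var}(X)\,\mathbb E|Y|^2 .$$

If $\mathbb EX=0$, this is at most $D^2(1+\sigma^2h^2)$. If $\mathbb EX=1$, let $u,p$ be the parameters of the expected outcome. Then $\operatorname{Var}X=(u+p)(1-u-p)/p^2\le\sigma^2+1/p_0$, and we get at most

$$D^2\big((|w|+\lambda)^2+h^2/p_0+\sigma^2h^2\big)\le D^2(1+\sigma^2h^2).$$

Finally, $1+\sigma^2h^2\le e^{\sigma^2h^2}$. □

**Lemma 2.** *Existence of $U^*$ and bounds on $c$.*

PROOF: Let $\mathcal U$ be the family of subharmonic functions on $\mathbb H$ that lie below $\min(0,|z|^2-1)$.

*A member of $\mathcal U$.* The map $\omega=\sqrt{z^2+1}-z$ takes $\mathbb H$ conformally onto the right half of the unit disc. Let

$$U_0=-\operatorname{Re}\big(\tfrac{10}9\omega+\tfrac3{10}\omega^3\big),\qquad \xi=\operatorname{Re}\omega,\qquad R=|\omega|^2\in[\xi^2,1].$$

Since $\operatorname{Re}\omega^3=4\xi^3-3R\xi$, we have $U_0\le0$. Also

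$$|z|^2-1-U_0=\tfrac{10}9\xi+\tfrac65\xi^3-\tfrac12+\frac{1/4-\xi^2}R+\big(\tfrac14-\tfrac9{10}\xi\big)R .$$

This is decreasing in $R$ for $\xi\le1/2$, and concave in $R$ for $\xi\ge1/2$. It therefore suffices to check the endpoints.

At $R=1$ it equals $\xi(\frac65\xi^2-\xi+\frac{19}{90})$, and the quadratic has negative discriminant. At $R=\xi^2$ it equals

$$\tfrac{10}9\xi+\tfrac3{10}\xi^3-\tfrac32+\tfrac1{4\xi^2}+\tfrac{\xi^2}4 .$$

This function is convex. At $\xi=0.65$ its value exceeds $0.0019$ and its derivative has modulus below $0.005$, so it is positive on $[1/2,1]$. Thus $U_0\in\mathcal U$.

*The largest member.* The upper semicontinuous regularization of $\sup\mathcal U$ is subharmonic. It lies below the same continuous bound, so it is the largest member $U^*$. Poisson modification shows that $U^*$ is harmonic where $|z|>1$. Since $U_0\le U^*\le0$, it tends to zero at infinity and at the boundary points outside $K$.

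We use the Riesz and Herglotz representations [2, Chapters 1 and 4]. They state that a nonnegative superharmonic function on $\mathbb H$ is the sum of a Green potential, the Poisson integral of a positive measure, and a nonnegative multiple of $\operatorname{Re}z$. For $-U^*$ the last term vanishes, and both measures live on $K$. Hence, for a positive measure $\nu$,

$$-U^*(z)=\int_KM(z,\omega)\,d\nu(\omega),\qquad M(z,\omega)=\frac1{4\operatorname{Re}\omega}\ln\Big(1+\frac{4\operatorname{Re}z\operatorname{Re}\omega}{|z-\omega|^2}\Big).\tag{3}$$

For $\operatorname{Re}\omega=0$, the kernel is its limit $\operatorname{Re}z/|z-\omega|^2$. As $z\to\infty$, $M(z,\omega)/\operatorname{Re}(1/z)\to1$ uniformly on $K$. The asymptotic formula follows with $c=\nu(K)$. Since $-xU_0(x)\to5/9$ as $x\to+\infty$, we get $c\le5/9$.

*The lower bound.* The map $z\mapsto z-1/(4z)$ takes $\mathbb H\cap\{|z|>1/2\}$ onto $\mathbb H$. It takes the semicircle, where $U^*\le-3/4$, onto $[-i,i]$. Bounding $U^*$ by the Poisson integral of its boundary bound gives

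$$c\ge\frac1\pi\Big(\frac32+2\int_{1/2}^1(1-y^2)\Big(1-\frac1{4y^2}\Big)dy\Big)=\frac5{3\pi}.\qquad\square$$

**Theorem 1.** *If $\Lambda\to\infty$ and $V/\Lambda\to\infty$, a tree with at most $t$ surprises and noise at most $V$ has $n^*\le\ln(1/\delta)\exp((\kappa+o(1))V^{1/3}\Lambda^{2/3})$.*

PROOF: Put $s=\sqrt{1-3\eta}$, $\beta=\Lambda/s^5$, $d=t+2$ and $\epsilon_1=\epsilon/(3d^2)$. Let

$$W=\{1-\theta z:\ \operatorname{Re}z\ge\eta/2,\ |z|\le2\}.$$

Call a polynomial $F$ *small* if $|F(w)|^2\le e^{V|1-w|^2-T}$ on $W$.

*Step 1: a small $F$ with $\|F\|_1\le1$ has $|F_j|\le\epsilon_1/2$ for all $j\le d$.*

Let $w(z)=(2-\theta z)/(2+\theta z)$, which maps $\mathbb H$ onto the unit disc. The function $v(z)=T^{-1}\ln|F(w(z+\eta))|^2$ is subharmonic and nonpositive on $\mathbb H$. For $z\in K$, the point $w(z+\eta)$ lies in $W$, at distance at most $\theta|z+\eta|$ from 1. So

$$v(z)\le|z+\eta|^2-1\le|z|^2-s^2 .$$

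The bound $v(z)\le|z|^2-s^2$ is trivial outside $K$. Hence $s^{-2}v(sz)\le U^*(z)$. By Lemma 2 and (1), for fixed $\rho\in(0,1)$ and $|w|=\rho$,

$$\ln|F(w)|\le-(s^3-o(1))\,\beta\operatorname{Re}\frac{1+w}{1-w}\le-(s^{-2}-o(1))\,\Lambda\,\frac{1-\rho}{1+\rho}.\tag{4}$$

We may assume that $(t,L)/\Lambda$ converges. By continuity of $\Lambda$, one fixed $\rho$ then eventually satisfies $L+t\ln(1/\rho)\le s^{-1}\Lambda(1-\rho)/(1+\rho)$. Cauchy's estimate and (4) give $\ln|F_j|\le-L-\Omega(\Lambda)$ for $j\le d$. This suffices, because $\ln(6d^2)=o(\Lambda)$.

*Step 2: a small $E$ with $\sum_v|E_v|/\binom{d+v}d\le1$ has $|E_0|\le\epsilon_1$.*

Let $F$ be the polynomial with $F^{(d)}/d!=E$ that vanishes to order $d$ at $w_0=1-\theta\eta/2$. Then $F_{d+v}=E_v/\binom{d+v}d$. Taylor's formula gives $|F(w)|\le|w-w_0|^d\max_{[w_0,w]}|E|$. Since $W$ is convex and $w_0$ is its point nearest to 1, $F$ is small.

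Apply Step 1 to $F/D$, where $D=\max(1,\|F\|_1)$. It gives $\|F\|_1\le1+dD\epsilon_1/2\le1+D/2$. So $D\le2$, and $|E_0|=|F_d|\le\epsilon_1$.

*Step 3: there are points $w_l\in W$ and complex weights $a_l$ such that, for $0\le v\le k$,*

$$\binom{d+v}d\Big|\sum_la_lw_l^v-\mathbf 1_{v=0}\Big|\le\epsilon_1,\qquad \sum_l|a_l|e^{V|1-w_l|^2/2}\le\epsilon_1e^{T/2}.\tag{5}$$

Let $\mathcal A\subset\mathbb C^{k+1}$ be the convex hull of the vectors $a\,e^{(T-V|1-w|^2)/2}(1,w,\dots,w^k)$ with $|a|\le1$ and $w\in W$. Let $\mathcal B$ be the set of vectors whose $v$th entry has modulus at most $1/\binom{d+v}d$. Both sets are compact, convex and balanced. We need $(1,0,\dots,0)\in\epsilon_1(\mathcal A+\mathcal B)$. If this fails, a separating functional gives a polynomial $E$ with

$$|E_0|>\epsilon_1\Big(\max_W|E(w)|e^{(T-V|1-w|^2)/2}+\sum_v|E_v|\big/\tbinom{d+v}d\Big).$$

Scaling the bracket to 1 contradicts Step 2. By Carathéodory's theorem, $2k+3$ points suffice.

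*Step 4: the estimate.*

By Lemma 1 and (5), the bias of $\Psi$ on any row is at most

$$\epsilon_1\sum_{v\ge0}\frac{\binom{t+v+1}t}{\binom{d+v}d}=\epsilon_1\sum_{v\ge0}\frac{(t+1)(t+2)}{(v+1)(t+v+2)}\le\epsilon/3 .$$

On $W$ we have $|w|\le1-\theta\eta/2+O(\theta^2)$, so Lemma 1 applies with $\lambda=\theta^2$. Both $t\ln(1/\theta)$ and $V\theta^3$ are $o(T)$ by (1). Hence $\mathbb E|\psi_w|^2\le e^{V|1-w|^2+o(T)}$ on $W$. Minkowski's inequality and (5) now give

$$\mathbb E\Psi^2\le S:=(\epsilon/3)^2e^{(1+\eta)T}.$$

Clip $\Psi$ to $[-3S/\epsilon,3S/\epsilon]$. This moves its mean by at most $\epsilon/3$. By Bernstein's inequality, the average over $n$ rows differs from its mean by $\epsilon/3$ or more with probability at most $2\exp(-0.3\,ne^{-(1+\eta)T})$. So $4\ln(2/\delta)e^{(1+\eta)T}$ rows suffice. Since $\eta$ was arbitrary, the theorem follows. □

### 9.2 Limits on Reconstruction

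We need three lemmas. The first realizes $U^*$ by an analytic function. The second turns multiples of this function into lower bounds. The third finds a multiple whose coefficients are concentrated near level $t$.

**Lemma 3.** *There are finite Blaschke products $B$ with the following properties.*

*(a) $|B(e^{-\theta(z+\eta)})|^2\le\exp(T(|z|^2-1+4\eta)+o(T))$ uniformly for $z\in K$.*

*(b) $\ln|B(w)|=-\beta\operatorname{Re}\frac{1+w}{1-w}+o(\beta)$ uniformly on compact subsets of $\mathbb C\setminus\{1\}$.*

*(c) $|B'(w)|\le C\beta/|1-w|^2$ for $|w|=1$, where $C$ depends only on $\eta$.*

PROOF: For $D>0$, the kernel $\min(M,D)$ is continuous on the compact set $(K+\eta)\times K$. As $D$ grows, its integral against $\nu$ increases to $-U^*(z)\ge1-|z|^2$. By compactness, for some $D$ the integral exceeds $1-|z|^2-\eta/2$ throughout $K+\eta$.

By uniform continuity, we can replace $\nu$ by finitely many masses $\nu_l$ at points $\omega_l\in\mathbb H$, with $\sum\nu_l=c$, at a further loss of $\eta/2$. Then

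$$\sum_l\nu_lM(z+\eta,\omega_l)\ge1-|z|^2-4\eta\qquad(z\in K).$$

These masses and points depend only on $\eta$. Put

$$\alpha_l=e^{-\theta\omega_l},\qquad m_l=\Big\lceil\frac{T\nu_l}{4\operatorname{Re}\omega_l}\Big\rceil,\qquad B_l(w)=\frac{w-\alpha_l}{1-\bar\alpha_lw},\qquad B=\prod_lB_l^{m_l}.$$

For $z\in K+\eta$,

$$|B_l(e^{-\theta z})|^2=(1+o(1))\Big|\frac{z-\omega_l}{z+\bar\omega_l}\Big|^2=(1+o(1))e^{-4\operatorname{Re}\omega_l\,M(z,\omega_l)},$$

which gives (a). Part (b) follows from

$$1-|B_l(w)|^2=\frac{(1-|\alpha_l|^2)(1-|w|^2)}{|1-\bar\alpha_lw|^2},\qquad \sum_lm_l(1-|\alpha_l|^2)\sim2\beta .$$

On the unit circle, $|B_l'|=(1-|\alpha_l|^2)/|w-\alpha_l|^2$. Also $|1-w|=O(|w-\alpha_l|)$ there, because $|1-\alpha_l|=O(1-|\alpha_l|)$. This gives (c). □

Put $\varrho=e^{-2\eta\theta}$ and

$$\Phi(w)=(1-\varrho w)^2B(\varrho w).$$

On the disc $|w|\le1/\varrho$ we have $|\Phi|\le4$ and, by (c), $|\Phi'|=O(\beta)$. So $\|\Phi\|_1=O(\beta)$ by (2). If $\beta\to\infty$, then (b) also holds for $\Phi$. Call $F$ *admissible* if $F=h\Phi$ for a polynomial $h$ of degree $O(\beta)$ with $\|h\|_1=e^{O(\beta)}$.

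Next we define distributions on states. Let $D=\theta^{-1/2}$. Group the columns of positive noise greedily into $m$ blocks, each with total noise between $D$ and $D+1/p_0^2$, leaving less than $D$ over. Then $mD\sim V$.

A block is *off* if all its predicates hold. It is *on* if exactly one fails, chosen with probability proportional to $\sigma_r^2$. Predicates outside the blocks always hold. Let $\mathcal S_j$ be the law of the state when a uniformly random set of $j$ blocks is on. Under $\mathcal S_j$ we have $|x|=j$.

Let $J=\lfloor T/(\eta\theta)\rfloor$. Then $T=o(J)$, $J=o(m)$, $J=e^{o(T)}$ and $J^2/V=O(T)$.

**Lemma 4.** *Let $L=o(T)$ and $\delta\le1/8$, and let $\varphi(j)$ be the mean of $q$ under $\mathcal S_j$. Suppose that an admissible $F$ satisfies*

$$\|F\|_1\ge e^{-o(T)},\qquad\Big|\sum_{j\le J}\varphi(j)F_j\Big|\ge5\epsilon\|F\|_1 .$$

*Then eventually $n^*\ge\ln(1/\delta)e^{(1-7\eta)T}$.*

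PROOF: For a measure $\mu$ on states, let $\mu'$ be its image under the perturbation. Put $Q_j=\mathcal S_j'$. Let $\mu_0$ be the uniform mixture of $\mathcal S_0,\dots,\mathcal S_{2J}$. For a complex measure $Q$ on perturbed states, let $\|Q\|^2=\sum_y|Q(y)|^2/\mu_0'(y)$.

*Step 1: interpolating $Q_j$ to complex $j$.*

For a block $b$ with total noise $V_b$, the likelihood ratio of "on" to "off" is $1+\xi_b$, where

$$\xi_b=\sum_{r\in b}\frac{\sigma_r^2}{V_b}\cdot\frac{p_r(y_r-u_r)}{u_r(1-u_r)} .$$

When the block is off, $\xi_b$ has mean 0 and variance $1/V_b\le1/D$.

Let $Q_S$ be the perturbed law when exactly the blocks in $S$ are on. Write $(z)_l=z(z-1)\cdots(z-l+1)$. For an integer $0\le j\le2J$ define the polynomial

$$Q^{j}(z)=\mathbb E_{|S|=j}\Big[Q_S\sum_{I\cap S=\emptyset}\frac{(z-j)_{|I|}}{(m-j)_{|I|}}\prod_{b\in I}\xi_b\Big].$$

For an integer $z\in[j,m]$, the fraction is the probability that a random superset of $S$ of size $z$ contains $I$. Hence $Q^j(z)=Q_z$ at these integers.

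Let $|z|\le15J$, $r=|z-j|$ and $\tilde m=m-j$. The products $\prod_{b\in I}\xi_b$ are orthogonal under $Q_S$. By Cauchy–Schwarz over $S$,

$$\sum_y\frac{|Q^j(z)(y)|^2}{Q_j(y)}\le\sum_{l=0}^{\tilde m}\frac{(r+l)^{2l}}{l!\,(\tilde m)_l\,D^l}.$$

Let $l_0=T\theta^{-1/2}$, so that $l_0=o(J)$. The terms with $l\le l_0$ sum to at most

$$\exp\frac{(r+l_0)^2}{(\tilde m-l_0)D}=e^{r^2/V+o(T)}.$$

For $l>l_0$ we use $l!\ge(l/e)^l$ and $(\tilde m)_l\ge(\tilde m/e)^l$. The $l$th root of the term is then at most $2e^2(r^2/(\tilde mDl_0)+1/D)=o(1)$. Since $\mu_0'\ge Q_j/(2J+1)$, we obtain

$$\|Q^j(z)\|^2\le\exp\big(|z-j|^2/V+o(T)\big)\qquad(|z|\le15J).\tag{6}$$

The difference $Q^0-Q^j$ has norm $e^{O(T)}$ on $|z|=15J$, and it vanishes at $2J+1,\dots,3J$. Divide by these $J$ linear factors and apply the maximum principle. On $|z|\le3J$ the difference then has norm at most $2^{-J}e^{O(T)}=o(1)$.

For $a\in\mathbb C$, let $a_+=\max(\operatorname{Re}a,0)$ and $d(a)=|a-a_+|$. Let

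$$\Omega=\{a:\ d(a)<T,\ \operatorname{Re}a<T/\eta+T\}.$$

Taking $j=\lfloor a_+/\theta\rfloor$ in (6), we conclude that

$$\|Q^0(a/\theta)\|\le\exp\big(d(a)^2/(2T)+o(T)\big)\qquad(a\in\overline\Omega).\tag{7}$$

*Step 2: the perturbation almost annihilates $\sum_jF_j\mathcal S_j$.*

Put $z(a)=-\overline{(a-a_+)}/T$. This is a Lipschitz map from $\overline\Omega$ into $K$, with

$$|z(a)|=d(a)/T,\qquad \operatorname{Re}(a\,z(a))=-d(a)^2/T,\qquad |\bar\partial z|\le1/T .$$

Let $H(a)=e^{(z(a)-\eta)a}Q^0(a/\theta)$. By (7),

$$\|H(a)\|\le\exp\big(-\eta\operatorname{Re}a-T|z(a)|^2/2+o(T)\big).\tag{8}$$

Apply the Cauchy–Pompeiu formula to $H(a)e^{-\tau z(a)}$ at the point $\tau=\theta j$, where $0\le j\le J$. The $\bar\partial$ derivative of this function is the function itself times $(a-\tau)\bar\partial z$. Therefore

$$e^{-\eta\tau}Q_j=\frac1{2\pi i}\oint_{\partial\Omega}\frac{H(a)e^{-\tau z(a)}}{a-\tau}\,da-\frac1\pi\iint_\Omega H(a)e^{-\tau z(a)}\,\bar\partial z\;dA .\tag{9}$$

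Multiply (9) by $F_je^{\eta\theta j}$ and sum over $j\le J$. Admissibility gives $|h|\le e^{o(T)}$ on $|w|\le1/\varrho$, and so $|F_j|\le e^{-2\eta\theta j+o(T)}$. Hence

$$\sum_j|F_j|e^{\eta\theta j}\le e^{o(T)},\qquad\sum_{j>J}|F_j|e^{\eta\theta j}\le e^{-T+o(T)} .$$

On $\partial\Omega$ we have $|a-\tau|\ge T$ and $|e^{-\tau z}|\le1$, and (8) gives $\|H\|\le e^{-T/2+\eta T+o(T)}$. The boundary terms therefore contribute at most $e^{-T/2+\eta T+o(T)}$.

In the area integral, the sum over $j$ equals $F(e^{-\theta(z-\eta)})$ up to an error $e^{-T+o(T)}$. By Lemma 3(a), its modulus is at most $\exp(T|z|^2/2-T/2+2\eta T+o(T))$. The term $T|z|^2/2$ cancels against (8). Since $\Omega$ has area $O(T^2)$,

$$\Big\|\sum_{j\le J}F_jQ_j\Big\|\le e^{-T/2+3\eta T+o(T)}.\tag{10}$$

*Step 3: two hard distributions.*

Multiply $F$ by a constant of modulus one to make $\sum_{j\le J}\varphi(j)F_j$ positive. Let

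$$\Delta_0=\|F\|_1^{-1}\sum_{j\le J}(\operatorname{Re}F_j)\,\mathcal S_j .$$

Its total mass $e_0$ satisfies $|e_0|\le\|\Delta_0'\|=o(\epsilon)$ by (10). The measure $\Delta=\Delta_0-e_0\mu_0$ has mass zero, and its positive and negative parts each have mass at most $1/2+o(1)$.

Complete these parts to probability measures $\mu_+$ and $\mu_-$ by adding the same multiple of $\mu_0$. Then $\mu_\pm\ge\mu_0/3$, and the means of $q$ under them differ by at least $4\epsilon$. Moreover,

$$\mathrm{KL}(\mu_+'\,\|\,\mu_-')\le\chi^2(\mu_+'\,\|\,\mu_-')\le3\|\Delta'\|^2\le e^{-(1-6\eta)T+o(T)} .$$

Draw $N=\lceil\ln(1/\delta)e^{(1-7\eta)T}\rceil$ states independently, all from $\mu_+$ or all from $\mu_-$. Fill in each element from the replacing distribution, conditioned on the prescribed outcome of its predicate. Given $y_r$, the perturbed element has the replacing distribution conditioned on $y_r$, whatever $x_r$ is. So the perturbed table carries no information beyond its states. The divergence between the two laws of the perturbed table is therefore $o(\ln(1/\delta))$.

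Suppose $n^*<N$, and compare $f'$ with the midpoint of the two means. By Hoeffding's inequality, this test errs with probability at most $\delta+e^{-2N\epsilon^2}\le9\delta/8$ under each hypothesis. The Bretagnolle–Huber inequality [15, Chapter 2] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $9\delta/4\ge\frac12\delta^{o(1)}$, which is false for $\delta\le1/8$. □

**Lemma 5.** *Let $\beta\to\infty$ and $t/\beta\to\alpha\in(1/2,\infty)$. Let $\chi$ be a fixed smooth function on the unit circle, supported in the open arc $\{e^{i\phi}:\alpha(1-\cos\phi)>1\}$. Then there are admissible $F$ with $\|F-w^t\chi\|_1\to0$.*

PROOF: Let $\tilde\chi(w)=\sum_j\chi_je^{-j^2/\beta}w^j$. It is analytic for $w\ne0$, and $\|\tilde\chi-\chi\|_1\to0$. It is the convolution of $\chi$ with a Gaussian of variance $2/\beta$. Hence

$$|\tilde\chi(e^{s+i\phi})|=O\big(e^{\beta(s^2-\operatorname{dist}(\phi)^2)/4}\big),$$

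where $\operatorname{dist}(\phi)$ is the angular distance to the support of $\chi$.

Choose a closed arc $\Gamma$ within the given arc, with the support in its interior. For $w=e^{s+i\phi}$ with $e^{i\phi}\in\Gamma$ and $|s|\le1$, Lemma 3(b) gives

$$\frac1\beta\ln\Big|\frac{\tilde\chi(w)}{\Phi(w)}\Big|\le-\frac s{1-\cos\phi}+O(s^2)-\frac{\operatorname{dist}(\phi)^2}4+o(1).$$

Let $\Gamma_\pm$ be the path with the same endpoints as $\Gamma$ that runs radially to $s=\pm s_0$, along that circle, and radially back. Note that $\alpha>1/(1-\cos\phi)$ on $\Gamma$, and that $\operatorname{dist}(\phi)>0$ on the radial pieces. So for a small fixed $s_0>0$ there is $c_1>0$ such that

$$|\tilde\chi/\Phi|\le e^{-c_1\beta}\ \text{ on }\Gamma_+,\qquad|w^t\tilde\chi/\Phi|\le e^{-c_1\beta}\ \text{ on }\Gamma_- .$$

Let $\Theta$ equal $w^t\tilde\chi/\Phi$ on $\Gamma$, and zero on the rest of the circle. Then

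$$\Theta_j=\frac1{2\pi i}\int_\Gamma w^{t-j-1}\frac{\tilde\chi(w)}{\Phi(w)}\,dw .$$

For $j<0$, move the path to $\Gamma_-$ to get $|\Theta_j|=O(e^{-c_1\beta}/|j|)$. For $j>t$, move it to $\Gamma_+$ to get $|\Theta_j|=O(e^{-c_1\beta}/(j-t))$.

Put $h=\sum_{j=0}^t\Theta_jw^j$ and $F=h\Phi$. Since $|\Theta|\le e^{o(\beta)}$, we have $\|h\|_1\le e^{o(\beta)}$, so $F$ is admissible. The bounds above give $\|h-\Theta\|_2=O(e^{-c_1\beta})$. Also $\tilde\chi$ is exponentially small on the circle outside $\Gamma$. Therefore $\|F-w^t\tilde\chi\|_2\le e^{-c_2\beta}$ for some $c_2>0$. The derivative of $F-w^t\tilde\chi$ has modulus at most $e^{o(\beta)}$ on the circle. Now apply (2) with $N=\lceil e^{c_2\beta}\rceil$. □

**Theorem 2.** *If $L\to\infty$ and $V/\Lambda\to\infty$, every level $t$ query has $n^*\ge\ln(1/\delta)\exp((\kappa-o(1))V^{1/3}\Lambda^{2/3})$.*

PROOF: Take $\beta=(1-\eta)\Lambda$. Then $L=o(T)$ and $t\le J$. As $\eta$ is arbitrary, it suffices to find $F$ as in Lemma 4.

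Let $R(w)=\sum_{l=0}^t\varphi(t-l)w^l$, so that $\sum_j\varphi(j)F_j=(FR)_t$. Pass to a subsequence on which $t/\beta\to\alpha$ and every coefficient of $R$ converges. The limit $R^\infty$ has bounded coefficients, and $R^\infty(0)=1$.

*Case 1: $\alpha>1/2$.* Some $\chi$ as in Lemma 5 has $\sum_{l\ge0}R^\infty_l\chi_{-l}\ne0$. Otherwise the Fourier series of $R^\infty$ would vanish on an arc as a distribution. Convolving it with a narrow smooth bump would give a function analytic in the disc, continuous up to the circle, zero on an arc and nonzero at the origin. No such function exists.

For the $F$ given by Lemma 5, both $\|F\|_1$ and $|(FR)_t|$ converge to positive limits. Since $\epsilon\to0$, Lemma 4 applies.

*Case 2: $\alpha\le1/2$.* Here $L=\Omega(\beta)$, because $L=o(\beta)$ would give $\Lambda\sim2t$ and $\alpha>1/2$. Let $G=\Phi R$. We claim that

$$|G_j|\ge e^{-(1-\eta/2)L}\quad\text{for some }j\le t.\tag{11}$$

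Given (11), the function $F=w^{t-j}\Phi$ is admissible and has $(FR)_t=G_j$. Also $e^{-O(\beta)}\le\|F\|_1=O(\beta)$. So Lemma 4 applies.

If $\alpha=0$, then $\Lambda\sim L$ and $|G_0|=e^{-(1+o(1))\beta}$, which gives (11).

Now let $\alpha>0$, and put $g(s)=\tanh(s/2)$. Taking $\rho=e^{-s}$ in the definition of $\Lambda$ gives

$$\beta g(s)-ts\le(1-\eta)L\qquad(s>0).\tag{12}$$

By Lemma 3(b) and Cauchy's estimate, for each fixed $s'>0$,

$$|G_j|\le\exp\big(js'-\beta g(s')+o(\beta)\big)\quad\text{uniformly in }j.\tag{13}$$

The derivative $g'$ decreases from $1/2$ to 0. Fix $s$ slightly above the nonnegative root of $g'=\alpha$, such that $R^\infty(-e^{-s})\ne0$. Put $\lambda=(\alpha-g'(s))/2>0$. We take $s$ close enough to the root that $4\lambda s\beta\le\eta L/4$ eventually. Then

$$\sum_j|G_j|e^{-js}\ge|G(-e^{-s})|=e^{-\beta g(s)+o(\beta)} .$$

Use (13) with $s'$ slightly below $s$ for $j/\beta>g'(s)+\lambda$, and with $s'$ slightly above $s$ for $j/\beta<g'(s)-\lambda$. These indices contribute only $e^{-\beta g(s)-\Omega(\beta)}$ to the sum. Hence one of the remaining $O(\beta)$ indices satisfies $\ln|G_j|\ge js-\beta g(s)-o(\beta)$. For this index $0\le t-j\le4\lambda\beta$. Together with (12), this gives (11). □

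### 9.3 Extensions

Here $\eta=1/10$. Negating a predicate, or replacing $q$ by $1-q$, preserves the assumptions of Section 6. Restricting to tables in which some bits of the state are fixed can only make reconstruction easier.

Both proofs use the following observation. Suppose that $\varphi(j)=1$, $\varphi(j+1)=0$ and $j+2\le J$. Suppose also that an admissible $F$ is within $1/10$, in $\|\cdot\|_1$, of $w^j(1-w)^2$ times a constant of modulus one. Then $|\sum_{l\le J}\varphi(l)F_l|\ge0.9$ and $3.9\le\|F\|_1\le4.1$. So Lemma 4 applies with $\epsilon=1/25$, and

$$\ln n^*\ge0.3\,\kappa V^{1/3}\beta^{2/3}.\tag{14}$$

**Theorem 3.** *For large sensitivity $s$, $\ln n^*=\Omega(s^{1/3})$. For large degree $d$, $\ln n^*=\Omega(d^{1/6})$ and $\ln n^*=O(d)$.*

PROOF: We may assume that the sensitivity is attained at the state 0, and that $q(0)=1$. Fix all but the $s$ sensitive bits to 0. Then $V=\Theta(s)$, $\varphi(0)=1$ and $\varphi(1)=0$.

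Integrating Lemma 3(c) along the circle gives $|B(w)-B(-1)|=O(\beta/|1-w|)$. So $(1-w)^2(B(w)-B(-1))$ and its derivative are $O(\beta)$ on the circle, with absolute constants. By (2), its $\|\cdot\|_1$ norm is below $1/20$ if we take $\beta$ to be a small enough constant. Replacing $w$ by $\varrho w$ does not increase that norm, and $\varrho\to1$. Thus (14) applies to $F=\Phi$, and gives $\ln n^*=\Omega(s^{1/3})$.

Huang's theorem [7] states that $s\ge\sqrt d$ for every Boolean function. This gives $\ln n^*=\Omega(d^{1/6})$.

For the upper bound, evaluate the multilinear polynomial of $q$ at $(X_1,\dots,X_k)$. This is the inversion estimate, and it is unbiased. The polynomial is bounded by 1 on $[0,1]^k$, and the point lies in that cube dilated by $3/p_0$ about its center. A polynomial of degree $d$ that is bounded by 1 on $[-1,1]$ has modulus at most $(2r)^d$ at any $r\ge1$, by the extremal property of Chebyshev polynomials. Applied on the line through the center, this bounds the estimate by $(6/p_0)^d$. Hoeffding's inequality gives $\ln n^*=O(d)$. □

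**Theorem 4.** *For nonconstant symmetric Boolean $q$ and large $k$, $\ln n^*=\Theta(k^{1/3}(t(q)+1)^{2/3})$.*

PROOF: Write $t=t(q)$. The function $\varphi$ is constant on $[t+1,k-1-t]$. So $q$ or $1-q$ is the sum of a query supported on $|x|\le t$ and a query supported on $|x|\ge k-t$. Each has a tree with at most $t$ surprises and noise $O(k)$. Apply Theorem 1 to each, with failure probability $1/16$, a small enough constant accuracy, and $V$ a large enough multiple of $k$. This gives the upper bound.

For the lower bound, suppose that $k\to\infty$ and $\ln n^*=o(k^{1/3}(t+1)^{2/3})$. The sensitivity of $q$ is at least $k/2$, so Theorem 3 forces $t\to\infty$. Choose integers $t'\to\infty$ with $t'/t\to0$ so slowly that $\ln n^*=o(k^{1/3}t'^{2/3})$.

Negating all predicates and complementing $q$ as needed, we may assume that $\varphi(t)=1$ and $\varphi(t+1)=0$. Fix $t-t'$ bits of the state to 1. At least $k/2$ columns remain, so $V=\Theta(k)$. On these columns the jump lies between levels $t'$ and $t'+1$.

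Multiply $(1-w)^2$ by a smooth cutoff that vanishes on a short arc around 1. If the arc is short enough, (2) shows that the result $\chi$ has $\|\chi-(1-w)^2\|_1<1/20$. Choose a constant $\alpha$ with $\alpha(1-\cos\phi)>1$ on the support of $\chi$, and let $\beta=t'/\alpha$. Then $V/\beta\to\infty$. Lemma 5, applied with $t'$, gives an admissible $F$ within $1/10$ of $w^{t'}(1-w)^2$. Now (14) gives $\ln n^*=\Omega(k^{1/3}t'^{2/3})$, a contradiction. □
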